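# NASH EQUILIBRIA IN REWARD-POTENTIAL MARKOV GAMES: A PROOF BY TWO TELESCOPING SUMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate Nash equilibria (NE) of finite-horizon reward-potential Markov games (RPMGs) can be computed in polynomial time when transitions are additive. The known proof combines Lipschitz estimates, a convergence theorem for mirror descent, and a perturbation bound for best responses. We replace these with two telescoping sums. The argument cites no outside result and gives a stronger conclusion: a *deterministic* $\epsilon$-approximate Markov-perfect NE is found after at most $2nSH^2/\epsilon$ updates, for $n$ players, $S$ states and horizon $H$. One more lemma covers the original gradient implementation. We also give a four-state version of the accompanying PPAD-hardness reduction.

## 1 INTRODUCTION

This note draws on *improvement paths* and *backward induction* to reprove the main theorem on *reward-potential Markov games*. We recall each in turn.

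*Improvement paths* are the classical route to equilibrium in potential games (Rosenthal, 1973; Monderer & Shapley, 1996). When players switch actions one at a time, their gains add up to the change in the potential, so large gains soon run out. Song et al. (2021) use this in Markov potential games, where the value functions have a potential.

*Backward induction* reduces a finite-horizon Markov game to one auxiliary normal-form game per state and time step (Kearns et al., 2000). Potters et al. (2009) study potentials for auxiliary games as a source of pure equilibria, in particular when rewards and transitions are both additive.

*Reward-potential Markov games* have a potential only for the immediate rewards. They are the subject of *Nash Equilibria in Reward-Potential Markov Games: Algorithms, Complexity, and Applications*, cited below as [RPMG]. Its Theorem 3.2 shows that the class is PPAD-hard. Its Theorem 3.3, our main concern, shows that under additive transitions backward induction finds an $\epsilon$-approximate NE in time $O(H^5S^2/\epsilon^2)$, up to factors polynomial in the numbers of players and actions. The full version, Theorem D.3, solves the auxiliary games by projected gradient steps and bounds the number of iterations by

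$$\frac{128\,nH^5S^2A^{5/2}}{\epsilon^2},\tag{1}$$

where $A$ is the size of the largest action set. We know of no other proof.

**Outline of the contributions.** The analytic estimates in that proof serve to control the continuation values, which enter every auxiliary game. This suggests a question.

$$\textit{Can the theorem be proved without estimating the continuation values?}\tag{$\star$}$$

It can. We start each player at the action that is best for their own continuation value. The continuation terms then contribute at most zero to the total gain of any improvement path, and we discard them. A second telescoping sum, the performance-difference identity (Kakade & Langford, 2002), passes to the Markov game. The result, Theorem 3.2 below, has the original hypotheses and improves on (1). Its proof needs no counterpart of Fact B.1, Claim B.1, Claim D.1 or the imported Theorem D.2 of [RPMG].

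We keep one observation from [RPMG, Lemma D.1] and reprove it in a sentence: additive transitions preserve the potential structure. That paper also remarks that the auxiliary games could be solved in pure strategies, without giving an explicit count. Our additions are the starting point and the short analysis it allows.

Appendix A derives (1) for gradient steps. That version depends on two conditions which [RPMG] uses in its proof but omits from its statement. Appendix B shows that neither can be dropped for simultaneous steps. Theorem 3.2 needs neither.

## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Delta(X)$ for the distributions on $X$. The norm $\|\cdot\|$ is Euclidean. Functions of actions are extended to mixed strategies by taking expectations.

### 2.1 MARKOV GAMES

A Markov game has $n$ players, a horizon $H$, a state set $\mathcal S$ of size $S$, and finite action sets $\mathcal A_i$. Put $A=\max_i|\mathcal A_i|$ and $m=\sum_i|\mathcal A_i|$. If the joint action $\boldsymbol a$ is played in state $s$ at step $h\in[H]$, player $i$ earns $r_{i,h}(s,\boldsymbol a)\in[-1,1]$ and the next state is drawn from $\mathbb P_h(\cdot|s,\boldsymbol a)$.

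### 2.2 POLICIES, VALUE FUNCTIONS, AND EQUILIBRIA

A nonstationary Markov policy profile $\boldsymbol\pi$ gives each player a mixed action at each pair $(s,h)$, and players randomize independently. Its values are

$$V^{\boldsymbol\pi}_{i,h}(s)=\mathbb E_{\boldsymbol\pi}\Big[\sum_{\tau=h}^H r_{i,\tau}(s_\tau,\boldsymbol a_\tau)\,\Big|\,s_h=s\Big].$$

**Definition 2.1** (NE). *A profile is an $\epsilon$-approximate NE if no player can gain more than $\epsilon$ in expected total reward by deviating alone. It is Markov-perfect if this holds from every starting pair $(s,h)$.*

Every profile qualifies when $\epsilon\ge 2H$, so we assume $0<\epsilon\le 2H$.

### 2.3 MARKOV GAMES WITH STRUCTURE

**Definition 2.2** (RPMG). *A game is reward-potential if there are functions $\phi_h$ such that, for all $h,s,i,\boldsymbol a$ and $b\in\mathcal A_i$,*

$$r_{i,h}(s,b,\boldsymbol a_{-i})-r_{i,h}(s,\boldsymbol a)=\phi_h(s,b,\boldsymbol a_{-i})-\phi_h(s,\boldsymbol a).$$

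**Definition 2.3** (Additive transitions). *Transitions are additive if they are given as*

$$\mathbb P_h(s'|s,\boldsymbol a)=\sum_{i\in[n]}\omega_{i,s,h}\,\mathbb P_{i,h}(s'|s,a_i),$$

*for kernels $\mathbb P_{i,h}$ and nonnegative weights with $\sum_i\omega_{i,s,h}=1$.*

## 3 MAIN RESULTS

We first treat unrestricted transitions and then additive ones. The two parts are independent.

### 3.1 HARDNESS

Chen et al. (2009, Theorem 1.2 of the arXiv version) prove that, for each fixed $c>0$, it is PPAD-hard to find a $k^{-c}$-approximate NE of a $k\times k$ bimatrix game with payoffs in $[0,1]$. As in [RPMG], we encode such a game in the transitions. Two random bits replace the one state per action pair used there.

**Theorem 3.1.** *Finding an $\epsilon$-approximate nonstationary Markov NE of an RPMG is PPAD-hard for inverse-polynomial $\epsilon$, even with two players, four states and $H=2$.*

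**Proof.** Take payoff matrices $\mathbf U_1,\mathbf U_2\in[0,1]^{k\times k}$. Let $\mathcal S=\{0,1\}^2$, start at $(0,0)$, and pay player $i$ the $i$-th bit of the current state. Rewards ignore actions, so $\phi=0$ is a potential. After a joint action $\boldsymbol a$, draw the two new bits independently with means $U_1(\boldsymbol a)$ and $U_2(\boldsymbol a)$. If the first-step strategies are $\boldsymbol x,\boldsymbol y$, player $i$'s value is $\boldsymbol x^\top\mathbf U_i\boldsymbol y$. The first step of an $\epsilon$-approximate NE is therefore an $\epsilon$-approximate NE of $(\mathbf U_1,\mathbf U_2)$. $\square$

### 3.2 REWARD-POTENTIAL GAMES WITH ADDITIVE TRANSITIONS

**Theorem 3.2** (Main theorem). *In any RPMG with additive transitions, Algorithm 1 returns a deterministic $\epsilon$-approximate Markov-perfect NE after at most $2nSH^2/\epsilon$ updates. It uses $O\big(mSH(S+nH/\epsilon)\big)$ arithmetic operations and evaluations of rewards at pure joint actions.*

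Given continuation values $V_{i,h+1}$, define player $i$'s auxiliary payoff, and the part of its continuation term that $i$ controls:

$$Q_{i,h}(s,\boldsymbol a)=r_{i,h}(s,\boldsymbol a)+\sum_{s'}\mathbb P_h(s'|s,\boldsymbol a)V_{i,h+1}(s'),$$

$$g_{i,h}(s,a_i)=\omega_{i,s,h}\sum_{s'}\mathbb P_{i,h}(s'|s,a_i)V_{i,h+1}(s').$$

When $(s,h)$ is fixed, we abbreviate to $Q_i,g_i,r_i,\phi$.

---

**Algorithm 1** Backward Induction with a Greedy Start

Set $\delta=\epsilon/H$ and $V_{i,H+1}=0$ for all $i$. For $h=H,\dots,1$ and each $s\in\mathcal S$:

1. **Start.** Choose $a_i\in\arg\max g_i$ for every player $i$.
2. **Update.** While some $i$ and $b\in\mathcal A_i$ satisfy $Q_i(b,\boldsymbol a_{-i})>Q_i(\boldsymbol a)+\delta$, choose one such pair and set $a_i\leftarrow b$.
3. **Record.** Set $\boldsymbol\pi_{s,h}=\boldsymbol a$ and $V_{i,h}(s)=Q_i(\boldsymbol a)$ for every $i$.

Return $\boldsymbol\pi$.

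---

**Proof.** *Summing over updates.* Fix $(s,h)$. When player $i$ switches actions, $r_i$ changes as $\phi$ does and only the $i$-th summand of $\mathbb P_h$ moves, so the gain in $Q_i$ equals the change in $\phi+g_i$. Summing the gains of the first $T$ updates, from $\boldsymbol a^0$ to $\boldsymbol a^T$, gives

$$T\delta\ \le\ \underbrace{\phi(\boldsymbol a^T)-\phi(\boldsymbol a^0)}_{\le\,2n}+\sum_{i}\underbrace{\big(g_i(a_i^T)-g_i(a_i^0)\big)}_{\le\,0}\ \le\ 2n.\tag{2}$$

The first bound holds because $\boldsymbol a^T$ is at most $n$ unilateral switches from $\boldsymbol a^0$, and each switch changes $\phi$ by a difference of two rewards. The second holds by the choice of $\boldsymbol a^0$. So each of the $SH$ loops stops within $2nH/\epsilon$ updates.

*Summing over time.* Step 3 is the recursion for the values of $\boldsymbol\pi$, so $V=V^{\boldsymbol\pi}$. Start at any $(s,h)$ and let player $i$ use any policy, even a history-dependent one. At each step $\tau$ the others follow $\boldsymbol\pi$, so the stopping rule gives $\mathbb E[Q_{i,\tau}(s_\tau,\boldsymbol a_\tau)-V_{i,\tau}(s_\tau)]\le\delta$. Hence

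$$\begin{aligned}\mathbb E\sum_{\tau=h}^H r_{i,\tau}(s_\tau,\boldsymbol a_\tau)-V_{i,h}(s)&=\sum_{\tau=h}^H\mathbb E\big[r_{i,\tau}(s_\tau,\boldsymbol a_\tau)+V_{i,\tau+1}(s_{\tau+1})-V_{i,\tau}(s_\tau)\big]\\&=\sum_{\tau=h}^H\mathbb E\big[Q_{i,\tau}(s_\tau,\boldsymbol a_\tau)-V_{i,\tau}(s_\tau)\big]\ \le\ H\delta=\epsilon.\end{aligned}\tag{3}$$

*Cost.* At each $(s,h)$, steps 1 and 3 cost $O(mS)$. Each test in step 2 costs $O(m)$, since it only compares values of $r_i+g_i$. There are at most $2nH/\epsilon+1\le4nH/\epsilon$ tests. $\square$

**Comparison with (1).** Counting every test as an iteration gives at most $4nSH^2/\epsilon\le 8nSH^3/\epsilon^2$ iterations, which is below (1). Up to factors polynomial in $n$ and $A$, the running time is $O(S^2H+SH^2/\epsilon)$, which is $O(H^3S^2/\epsilon^2)$. This implies the guarantee of [RPMG, Theorem 3.3].

## 4 APPLICATIONS

The same two sums give Theorem 3.4 of [RPMG], and its Corollary 3.1 for additive transitions.

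**Corollary 4.1.** *Every finite-horizon RPMG with additive transitions has an exact deterministic Markov-perfect NE.*

**Proof.** Run Algorithm 1 with $\delta=0$. Each update strictly increases $\phi+\sum_i g_i$, so each loop ends. Now apply (3). $\square$

**Corollary 4.2.** *Consider an infinite-horizon RPMG with additive transitions and discount factor $\gamma<1$, and let $0<\epsilon\le1$. A deterministic nonstationary profile that is an $\epsilon$-approximate NE from every initial state can be found in at most $4nSH^2/\epsilon$ updates, where $H=\big\lceil\frac1{1-\gamma}\ln\frac4{\epsilon(1-\gamma)}\big\rceil$.*

**Proof.** Apply Theorem 3.2 with accuracy $\epsilon/2$ to the first $H$ steps, with rewards $\gamma^{h-1}r_i$. Play fixed actions afterwards. Under any policies, the omitted rewards total at most $\gamma^H/(1-\gamma)\le\epsilon/4$ in absolute value. A deviation thus gains at most $\epsilon/2+2\cdot\epsilon/4$. $\square$

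## 5 CONCLUSIONS

Under additive transitions, the future affects a player's incentives only through a bonus on that player's own action. Starting at the largest bonuses removes them from the count of updates, whatever their size.

**Open problems.**

- Can the $H^2/\epsilon$ dependence of the number of updates be improved?
- How many samples does the greedy start need when transitions are unknown?

## REFERENCES

[RPMG] *Nash Equilibria in Reward-Potential Markov Games: Algorithms, Complexity, and Applications.* Manuscript.

I. Anagnostides, I. Panageas, G. Farina, and T. Sandholm. On last-iterate convergence beyond zero-sum games. arXiv:2203.12056, 2022.

I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, and T. Sandholm. Convergence of regret matching in potential games and constrained optimization. arXiv:2510.17067, 2025.

X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 2009. arXiv:0704.1678.

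S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

M. Kearns, Y. Mansour, and S. Singh. Fast planning in stochastic games. *UAI*, 2000. arXiv:1301.3867.

D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 1996.

Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 2013.

J. A. M. Potters, T. E. S. Raghavan, and S. H. Tijs. Pure equilibrium strategies for stochastic games via potential functions. *Advances in Dynamic Games and Their Applications*, Birkhäuser, 2009.

R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 1973.

Z. Song, S. Mei, and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.

## A THE GRADIENT IMPLEMENTATION

Theorem 3.2 does not depend on this appendix. Here we recover (1) for the oracle used in [RPMG, Theorem D.3], again without an outside convergence theorem.

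**The oracle.** Fix $(s,h)$. For a mixed profile $\boldsymbol x$, let $\boldsymbol q_i(\boldsymbol x)$ be the vector with entries $r_i(b,\boldsymbol x_{-i})+g_i(b)$, $b\in\mathcal A_i$. Put $\psi=\phi+\sum_i g_i$. Averaging Definition 2.2 gives

$$\psi(\boldsymbol z,\boldsymbol x_{-i})-\psi(\boldsymbol x)=\langle\boldsymbol q_i(\boldsymbol x),\boldsymbol z-\boldsymbol x_i\rangle\qquad\text{for }\boldsymbol z\in\Delta(\mathcal A_i).\tag{4}$$

Player $i$'s gradient $Q_i(\cdot,\boldsymbol x_{-i})$ differs from $\boldsymbol q_i(\boldsymbol x)$ by a multiple of the all-ones vector. Completing the square, a projected gradient step of size $\eta=1/(2L)$ therefore moves $\boldsymbol x_i$ to the maximizer $\boldsymbol y_i\in\Delta(\mathcal A_i)$ of

$$F_i(\boldsymbol z)=\langle\boldsymbol q_i(\boldsymbol x),\boldsymbol z-\boldsymbol x_i\rangle-L\|\boldsymbol z-\boldsymbol x_i\|^2.$$

Run Algorithm 1 with mixed profiles and the same stopping rule, using either of the following updates.

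- **Simultaneous:** every player takes this step, with $L\ge m/2$.
- **Sequential:** one player who can gain more than $\delta$ takes this step, with any $L\ge1/2$.

**Auxiliary lemma.** We compare the step with a point on a segment, a standard device (see Nesterov, 2013). Anagnostides et al. (2025) use a similar one-step improvement bound for regret matching.

**Lemma A.1.** *Either update increases $\psi$ by at least $\delta^2/(8L)$.*

**Proof.** Always $F_i(\boldsymbol y_i)\ge F_i(\boldsymbol x_i)=0$. Some moving player $i$ gains more than $\delta$ at a vertex $\boldsymbol e$ of their simplex. Take $t=\delta/(4L)\le1$. Since $\|\boldsymbol e-\boldsymbol x_i\|^2\le2$,

$$F_i(\boldsymbol y_i)\ge F_i\big(\boldsymbol x_i+t(\boldsymbol e-\boldsymbol x_i)\big)\ge t\delta-2Lt^2=\frac{\delta^2}{8L}.$$

For a sequential update, (4) finishes the proof.

For a simultaneous update, put $\boldsymbol d=\boldsymbol y-\boldsymbol x$ and apply (4) to the players in order. The reward $r_i$ is multilinear and $|r_i|\le1$, so player $j$'s move changes each entry of $\boldsymbol q_i$ by at most $\|\boldsymbol d_j\|_1$. Thus

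$$\psi(\boldsymbol y)-\psi(\boldsymbol x)\ge\sum_i\langle\boldsymbol q_i(\boldsymbol x),\boldsymbol d_i\rangle-\sum_{j<i}\|\boldsymbol d_j\|_1\|\boldsymbol d_i\|_1\ge\sum_iF_i(\boldsymbol y_i),$$

because the double sum is at most $\frac12\|\boldsymbol d\|_1^2\le\frac m2\|\boldsymbol d\|^2\le L\|\boldsymbol d\|^2$. $\square$

**Counting the iterations.**

**Theorem A.1** (Gradient version of Theorem 3.2). *With either update, the algorithm returns an $\epsilon$-approximate Markov-perfect NE. The number of updates is at most*

1. *$16nLSH^3/\epsilon^2$ from the greedy start;*
2. *$16LSH^4/\epsilon^2$ from arbitrary starts, if $|\psi|\le H$ in every auxiliary game.*

*In the second case, if $L\le4nHSA^{5/2}$, the number of iterations including final tests is at most (1).*

**Proof.** In one loop, $\psi$ rises by at most $2n$ from the greedy start, by averaging the two bounds in (2). If $|\psi|\le H$, it rises by at most $2H$ from any start. Divide by $\delta^2/(8L)$ and multiply by $SH$ to get the two counts. The argument for (3) applies unchanged to mixed profiles.

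If $L\le4nHSA^{5/2}$, the second count is at most half of (1). The $SH$ final tests fit in the other half because $\epsilon\le2H$. $\square$

The proof of [RPMG, Theorem D.3] takes $|\psi|\le H$, written there as $\Phi_{\max}=H$. The convergence theorem it cites prescribes $L=\Phi_{\max}m/2=Hm/2$ (Anagnostides et al., 2022, Proposition 4.2 and Theorem 4.3). For this $L$, Theorem A.1 gives (1) with both updates.

[RPMG] instead substitutes $L=4nHS\sqrt A$, treating it as a valid smoothness constant. For that value we obtain (1) with sequential updates in all cases, and with simultaneous updates whenever $L\ge m/2$.

## B A SHORT REMARK ON SIMULTANEOUS STEPS

Theorem D.3 of [RPMG] does not specify a starting point. For such a guarantee, simultaneous steps require both a condition on $L$ and a bound on $\psi$. In the two examples below $S=H=1$, so $g_i=0$ and every start is greedy.

**The condition on $L$.** Two players each have $A=2k$ actions, half labelled $+1$ and half $-1$. Both receive the product of the chosen labels, so $|\psi|\le1$. Start them uniformly on opposite labels.

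Before projection, a player's vector has entries $1/k-\eta$ on their current label and $\eta$ on the other. If $\eta\ge1/k$, its projection is uniform on the other label. The players then swap labels forever, and each can always gain $2$. For $L=4nHS\sqrt A$, this happens once $A\ge1024$.

**The bound on $\psi$.** Give $n$ players the actions $\{0,1\}$, fix $a_0=1$ and $a_{n+1}=0$, and put

$$r_i(\boldsymbol a)=\tfrac12a_i\big(a_{i-1}+a_{i+1}-\tfrac12\big),\qquad\phi(\boldsymbol a)=\tfrac12\sum_{i=1}^na_i\big(a_{i-1}-\tfrac12\big).$$

Let $p_i$ be the probability that $a_i=1$, and start at $p_1=\dots=p_n=0$. A step adds $\eta D_i/2$ to $p_i$ and clips to $[0,1]$, where $D_i=\frac12(p_{i-1}+p_{i+1}-\frac12)<1$.

While $p_n=0$, the first player with $p_i<3/4$ has $D_i\ge1/8$, and so can gain more than $1/32$. Let $t_i$ be the first time that one of $p_i,\dots,p_n$ is positive. Accuracy $1/32$ is thus not reached before time $t_n$, which we may assume is finite.

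For $i\ge2$, we must have $p_{i-1}>1/2$ at time $t_i-1$. This coordinate was zero at time $t_{i-1}-1$ and grows by at most $\eta/2$ per step. Hence $t_i-t_{i-1}\ge1/\eta=2L$, and $t_n\ge2L(n-1)$. Both values of $L$ discussed in Appendix A are at least $n$ here. The number of iterations is then at least quadratic in $n$, whereas (1) is linear.

Algorithm 1 avoids both obstructions, as Theorem 3.2 shows.
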